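# The Value of a Bit of Foresight in Multisecretary and Online Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how much regret a given amount of information about the future can remove from an online linear program with $n$ customers, $m$ resources, and continuous valuations. With one resource, the best forecast that carries $(\rho/2)\log n$ nats multiplies the optimal regret, to leading order, by $\big(\frac{1-\rho}{1+\rho}\big)^2$, for $0\le\rho\le1$. With several resources, this curve applies to each principal direction of the demand noise. The optimal forecast is a power-weighted sum of demand. Forecasts that ignore the order of arrivals, such as predictions of total demand or of hindsight shadow prices, achieve at best the factor $1-\rho$. Bounded regret is attainable if and only if the information is at least $(m/2)\log n-O(\sqrt{\log n})$ nats. When the demand distribution must be learned, the local minimax regret with $2k$ nats is, to leading order, twice the known-distribution regret with $k$ nats. The proofs rest on a formula for the optimal regret under an arbitrary information structure. They need only the assumptions under which Bray (2025) established the $\Theta(\log n)$ rate.

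*Keywords:* online linear program; multisecretary problem; value of information; advice complexity; regret bounds; Hardy's inequality

## 1 Introduction

In the multisecretary problem, you interview $n$ applicants for $n\beta$ posts and must hire or dismiss each one on the spot. Your regret is the expected utility you lose relative to an employer who meets everyone before deciding. Arlotto and Gurvich (2019) showed that the regret stays bounded when valuations take finitely many values. With continuous valuations it grows like $\log n$ (Lueker 1998, Bray 2025). Bray proved the same rate for the online linear program, with and without learning.

Bray reads this regret as the value of future information. It is the value of *all* future information, however, and a forecast supplies only some. How much regret can a given amount of information remove? What should it describe? And how much does it take to restore bounded regret?

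To make these questions concrete, suppose that valuations are uniform and that $\beta=1/2$. A recruiter has seen the whole queue and may send you one of about $n^{\rho/2}$ messages before the interviews begin. The obvious message is the number of above-median applicants, rounded to fit. It removes a fraction $\rho$ of your regret.

She can do much better. Suppose she gives the $t$th applicant from the end the weight $t^{-(1-\rho)/2}$ and reports the *weighted* number of above-median applicants, to the nearest integer. The fraction of your regret that survives is then
$$\Big(\frac{1-\rho}{1+\rho}\Big)^2 .$$
With about $n^{1/4}$ messages, the plain count leaves one half of the regret and the weighted count leaves one ninth. My main result is that nothing beats the weighted count. This includes randomized forecasts and forecasts that arrive gradually.

In Section 3, I solve the underlying forecasting problem. In Section 4, I show that this problem governs the regret of the online linear program under every information structure. That yields the exact tradeoff between information and regret, for any number of resources. I then treat the case in which the distribution must be learned. There the same curve appears a second time, at the start of the horizon.

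## 2 Related Works

### 2.1 Primary Antecedents

The model is Li and Ye's (2022) online linear program, under Bray's (2025) assumptions. From Bray I also take the idea of controlling the empirical dual gradient uniformly over prices. He uses it to handle prices that depend on past customers, and I use it to handle prices that depend on future ones. Re-solving on a geometric schedule is standard (Jasin and Kumar 2012, Agrawal et al. 2014). So are martingale multipliers in stochastic programming (Rockafellar and Wets 1976).

Measuring foresight in bits has several precedents. Advice complexity counts the bits that an oracle must supply to reach a given competitive ratio (Emek et al. 2011). In portfolio theory, mutual information bounds the value of side information, and for logarithmic utility it often equals it (Barron and Cover 1988, Pikovsky and Karatzas 1996, Amendinger et al. 1998). From that literature I borrow the comparison between information and the squared drift it creates. Weissman and Merhav (2003) relate the best of many predictors to rate–distortion theory. Martins et al. (2007) bound the benefit of a finite-capacity preview in linear feedback systems.

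Two further ingredients are classical. The prediction errors of the weighted count are a discrete version of Lévy's (1956) noncanonical representations of Brownian motion. And my lower bound uses the summation by parts behind Hardy's inequality (Hardy et al. 1952, Chapter 9), an inequality that Jeulin and Yor (1979) connected to enlarged filtrations.

Relative to these works, the contributions are as follows.

- I characterize the optimal regret under an arbitrary information structure (Theorem 1).
- I find the exact tradeoff between information and regret, a forecast that attains it, and the information needed for bounded regret (Theorem 2 and Corollary 1).
- I find the strictly worse tradeoff for forecasts that ignore arrival order (Theorem 3).
- I find the tradeoff when the distribution is unknown (Theorem 4).

### 2.2 Recent Developments

Much recent work weakens the regularity assumptions while leaving the decision maker's information unchanged (Besbes et al. 2022, Jiang et al. 2022, Chen and Wang 2025, Zhang 2026). I keep the assumptions and vary the information.

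A second line of work adds predictions of a prescribed form. An et al. (2024) predict shadow prices, Lyu and Cheung (2023) predict total demand, and Ao et al. (2026) study information about the demand model in pricing. Their guarantees depend on the prediction's accuracy, whereas I optimize over what is predicted. Chowdhury (2026) obtains sharp advice bounds for AdWords under a worst-case competitive criterion. I know of no earlier result that gives the tradeoff between information and regret in the stochastic model.

## 3 Multisecretary Problem

### 3.1 Setup

Number the applicants from $n$ down to $1$, and write $z_t$ for the attributes of applicant $t$. These are i.i.d. with law $\mu$. With uniform valuations $u_t$, the quantity you need to forecast is the standardized indicator
$$\zeta_t=\frac{\mathbf 1\{u_t>1-\beta\}-\beta}{\sqrt{\beta(1-\beta)}} .$$
The arguments do not use this special form. So let $\zeta_t=\zeta(z_t)\in\mathbb R^m$ be any bounded vector with mean zero and identity covariance, and let $W_t=\sum_{s\le t}\zeta_s$.

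Throughout the paper, $n\ge3$, logarithms are natural, $L=\log n$, and $\|\cdot\|_p$ is the $p$th-moment norm. In this section, $C$ denotes constants that depend only on $m$ and the bound on $|\zeta|$.

An *information structure* $\mathcal G$ is a chain of $\sigma$-fields $\mathcal G_n\subset\dots\subset\mathcal G_0$ in which $\mathcal G_t$ contains $z_n,\dots,z_{t+1}$. The field $\mathcal G_t$ is what you know just before applicant $t$ arrives, including any private randomization. The *foresight* in $\mathcal G$ is
$$I(\mathcal G)=\sum_{t=1}^n I(z_t;\mathcal G_t)=\sum_{t=1}^n \mathrm E\,\mathrm{KL}\big(\mathrm{law}(z_t\mid\mathcal G_t)\,\|\,\mu\big).$$

A *forecast* is a signal $Z$ delivered before the first arrival. By the chain rule, its foresight is $I(Z;z_1,\dots,z_n)$, which is at most the logarithm of the number of values $Z$ takes. A forecast is *order-blind* if its conditional law, given the applicants, does not change when they are permuted.

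Define the *forecast risk* of coordinate $i$ as
$$Q_i=\sum_{t=1}^n\frac{\mathrm E\,\mathrm{Var}(W_{t,i}\mid\mathcal G_t)}{t^2}.$$
Theorem 1 will show that the multisecretary regret is essentially $\beta(1-\beta)Q_1/2$. Without foresight, $Q_i=L+O(1)$. The next two propositions show how far foresight can reduce it. Let
$$\varphi(\rho)=\frac{(1-\rho)^+}{1+\rho},\qquad \rho\ge0 .$$
This function is convex, nonincreasing, and $2$-Lipschitz.

**Proposition 1.** *For any $\rho_1,\dots,\rho_m\in[0,1]$, there is a forecast with at most $\prod_i 3L^2n^{\rho_i/2}$ values for which $\sqrt{Q_i}\le\varphi(\rho_i)\sqrt L+C$ for all $i$.*

**Proposition 2.** *If $I(\mathcal G)\le k$, then there are $\rho_i\ge0$ with $\sum_i\rho_i\le 2k/L$ for which $\sqrt{Q_i}\ge\varphi(\rho_i)\sqrt L-C$ for all $i$.*

Order-blind forecasts obey a different law.

**Proposition 3.** *(a) For any $\rho_i\in[0,1]$, there is an order-blind forecast with foresight at most $\sum_i\rho_iL/2+3m$ for which $Q_i\le(1-\rho_i)L+C$.*

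*(b) For any order-blind forecast with foresight at most $k$, there are $\rho_i\ge0$ with $\sum_i\rho_i\le2k/L$ for which $Q_i\ge(1-\rho_i)^+L-C$.*

### 3.2 Upper Bound

I first prove Proposition 1. Each coordinate gets its own forecast, so I drop the index $i$. Let $\varphi=\varphi(\rho)$, $\gamma=(1-\rho)/2$, and
$$T_t=\sum_{s\le t}s^{-\gamma}\zeta_s .$$
The forecast is the integer in $[-L^2n^{\rho/2},L^2n^{\rho/2}]$ nearest to $T_n$. Write it as $T_n+e$. Since $\sum_{s\le n}s^{-2\gamma}\le n^\rho(1+L)$, Hoeffding's inequality shows that $T_n$ leaves this interval with probability at most $2\exp(-L^3/C)$. Since $|T_n|\le Cn$, it follows that $\|e\|_4\le C$.

By subtracting the terms you have seen, you know $T_t+e$ when $t$ applicants remain. Estimate $W_t$ by
$$(1-\varphi)\,t^\gamma\,(T_t+e).\tag{1}$$
For $\rho>0$, we have $\sum_{s\le t}s^{-\gamma}\ge t^{1-\gamma}/(1-\gamma)-2$ and $\sum_{s\le t}s^{-2\gamma}\le t^\rho/\rho$. Since $1-\varphi=2\rho/(1+\rho)$, these bounds give
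$$
\begin{aligned}
\mathrm E\big(W_t-(1-\varphi)t^\gamma T_t\big)^2&=\sum_{s\le t}\big(1-(1-\varphi)(t/s)^\gamma\big)^2\\
&\le t\Big(1-\frac{8\rho}{(1+\rho)^2}+\frac{4\rho}{(1+\rho)^2}\Big)+4\sqrt t=\varphi^2t+4\sqrt t .
\end{aligned}\tag{2}
$$
The error $e$ is harmless, because $\sum_t(1-\varphi)^2t^{2\gamma-2}\le4\rho^2(1+1/\rho)\le8$. When $\rho=0$, the estimate is zero and both bounds are trivial. Minkowski's inequality now gives $\sqrt Q\le\varphi\sqrt L+C$. ∎

For Proposition 3(a), report the integer nearest to $W_n/n^{(1-\rho)/2}$. An integer variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$, and here $v\le4n^\rho$. So the entropy is at most $\rho L/2+3$. The report locates every $W_t$ to within $n^{(1-\rho)/2}$, and hence
$$Q\le\sum_t\min(1/t,\;n^{1-\rho}/t^2)\le(1-\rho)L+C .\qquad∎$$

### 3.3 Lower Bound

The proof of Proposition 2 has three steps. Foresight limits how well you can predict the next applicant. Summation by parts relates these one-step predictions to the whole remaining sum. A Hilbert space inequality then produces $\varphi$.

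The first step is the following lemma, which I prove in the appendix.

**Lemma 1.** *For each $t$, let $\pi_t$ and $\pi_t'$ be random laws for an applicant. Suppose that $\zeta$ has covariance at most $(1+\eta)I$ under $\pi_t$, where $0\le\eta\le1/2$. Let $\alpha_t$ be the mean of $\zeta$ under $\pi'_t$ minus its mean under $\pi_t$. Then*
$$\mathrm{KL}(\pi_t'\|\pi_t)\ge(1-\eta)|\alpha_t|^2/2-C|\alpha_t|^3 .\tag{3}$$
*Suppose also that $\sum_t\mathrm E\,\mathrm{KL}(\pi'_t\|\pi_t)\le k\le mL$, and let $\alpha^\circ_t=\alpha_t\mathbf 1\{|\alpha_t|\le1/L\}$. Then*

*(a) $\sum_t\mathrm E|\alpha_t|^2\le CL$;*

*(b) $(1-\eta)\sum_t\mathrm E|\alpha^\circ_t|^2\le2k+C$;*

*(c) $\sum_{t\ge L^9}\mathrm E\big(|\alpha_t-\alpha_t^\circ|\,|f_t|\big)\le C$ whenever $\|f_t\|_4\le C/\sqrt t$.*

The last step is the following.

**Lemma 2.** *Let $\mathcal K$ be a closed subspace of a Hilbert space. Let $\alpha\in\mathcal K$, $\hat f\perp\mathcal K$, and $f\ne0$. Suppose that*
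$$\big|\|\hat f\|^2-\|f\|^2\big|\le\eta\quad\text{and}\quad 2\langle\alpha,f\rangle\ge\|f-\hat f\|^2-\eta .$$
*Then $\mathrm{dist}(f,\mathcal K)\ge\|f\|\,\varphi(\|\alpha\|^2/\|f\|^2)-3\eta/\|f\|$.*

*Proof.* Rescale so that $\|f\|=1$. Let $d=\mathrm{dist}(f,\mathcal K)$ and $\rho=\|\alpha\|^2$. Then $\langle\alpha,f\rangle\le\sqrt{\rho(1-d^2)}$ and $\langle f,\hat f\rangle\le d\|\hat f\|\le d+\eta/2$. The second bound gives $\|f-\hat f\|^2\ge2(1-d)-2\eta$. Therefore
$$2(1-d)-3\eta\le2\sqrt{\rho(1+d)(1-d)}\le\rho(1+d)+(1-d),$$
which rearranges to $(1+\rho)d\ge1-\rho-3\eta$. ∎

I now prove Proposition 2. We may suppose that $n$ is large. We may also suppose that $k\le mL/2$, since otherwise $\rho_i=1$ works. Let $\alpha_t=\mathrm E(\zeta_t\mid\mathcal G_t)$. Lemma 1 applies with $\pi_t=\mu$ and $\eta=0$.

Fix a coordinate and drop its index. Let $\tau=\lceil L^9\rceil$, and consider random sequences with the inner product $\langle f,g\rangle=\sum_{\tau<t\le n}\mathrm E f_tg_t$. Let $\mathcal K$ consist of the sequences whose $t$th term is $\mathcal G_t$-measurable. Define
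$$f_t=W_t/t,\qquad \bar\alpha_t=\frac1t\sum_{s\le t}\alpha_s,\qquad \hat f_t=f_t-\bar\alpha_t .$$
Then $Q\ge\mathrm{dist}(f,\mathcal K)^2$ and $\|f\|^2=L-O(\log L)$.

The terms $\zeta_s-\alpha_s$ with $s\le t$ are martingale differences that are orthogonal to $\mathcal G_t$. Hence $\hat f\perp\mathcal K$, and
$$\mathrm E\hat f_t^2=\frac1t-\frac1{t^2}\sum_{s\le t}\mathrm E\alpha_s^2 .$$
Lemma 1(a) now gives $0\le\|f\|^2-\|\hat f\|^2\le CL/\tau\le C$.

Next, $\alpha_t=t\bar\alpha_t-(t-1)\bar\alpha_{t-1}$ and $2\bar\alpha_t\bar\alpha_{t-1}\le\bar\alpha_t^2+\bar\alpha_{t-1}^2$, so
$$2\alpha_t\bar\alpha_t-\bar\alpha_t^2\ge t\bar\alpha_t^2-(t-1)\bar\alpha_{t-1}^2 .$$
Sum this over $t>\tau$, and note that $\tau\,\mathrm E\bar\alpha_\tau^2=\tau\,\mathrm E(f_\tau-\hat f_\tau)^2\le4$. We obtain
$$2\langle\alpha,f\rangle=2\langle\alpha,\bar\alpha\rangle\ge\|f-\hat f\|^2-4 .$$
By Lemma 1(c), replacing $\alpha$ with $\alpha^\circ$ changes the left side by at most $C$. Lemma 2 therefore gives
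$$\sqrt{Q_i}\ge\varphi(\rho_i)\sqrt L-C,\qquad\text{where }\rho_i=\|\alpha^\circ_i\|^2/\|f\|^2 .$$
By Lemma 1(b), $\sum_i\rho_i\le2k/L+C(\log L)/L$. Lowering the $\rho_i$ to remove the excess changes $\varphi(\rho_i)\sqrt L$ by at most $C$. ∎

For Proposition 3(b), note that the remaining applicants are exchangeable given $\mathcal G_t$ when the forecast is order-blind. Hence $\alpha_t=\mathrm E(W_t\mid\mathcal G_t)/t$, and so
$$Q_i=\sum_t\big(1/t-\mathrm E\alpha_{t,i}^2\big).$$
Jensen's inequality gives $\mathrm E|\alpha_t|^3\le Ct^{-3/2}$, so (3) gives $\sum_t\mathrm E|\alpha_t|^2\le2k+C$. Take $\rho_i=\sum_t\mathrm E\alpha_{t,i}^2/L$, and lower these numbers by a total of at most $C/L$. ∎

## 4 Online Linear Programming Problem

### 4.1 Model

You start with inventory $n\beta\in\mathbb R^m_+$. Customer $t=n,\dots,1$ has attributes $z_t=(u_t,a_t)$ and offers utility $u_t$ for the resource bundle $a_t$. You choose $x_t\in\{0,1\}$ on the basis of $\mathcal G_t$ and $z_t$, subject to $\sum_ta_tx_t\le n\beta$. Let $V_n$ be the largest value of $\sum_tu_tx_t$ that is feasible in hindsight. The optimal regret is
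$$R_n(\mathcal G)=\mathrm EV_n-\sup\mathrm E\sum_tu_tx_t ,$$
where the supremum is over feasible policies.

Let $c(y)=\mathrm E(a_1\mathbf 1\{u_1>a_1'y\})$ be the consumption rate at the price vector $y$. The following restate Bray's Assumptions 1–6.

**Assumption 1.** The customers are i.i.d. with law $\mu$. They satisfy $u_1\ge0$, $\mathrm Eu_1<\infty$, and $0\le a_1\le\bar a$ for a constant vector $\bar a$.

**Assumption 2.** There is a price vector $y^*>0$ with $c(y^*)=\beta$.

**Assumption 3.** The map $c$ is continuously differentiable near $y^*$, and $H=-\frac{\partial}{\partial y}c(y^*)$ is nonsingular.

Under these assumptions, $H$ and $\Sigma=\mathrm{Cov}(a_1\mathbf 1\{u_1>a_1'y^*\})$ are symmetric and positive definite (Bray 2025, Lemma 1 and Proposition 3). Also $\beta>0$, since $\beta_j=0$ would make $y^*$ a minimizer of $c_j$ and so make a row of $H$ vanish.

Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the eigenvalues of $H^{-1}\Sigma$. Choose a matrix $P$ with $PHP'=I$ and $P\Sigma P'=\mathrm{diag}(\lambda)$, and define
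$$\xi_t=P\big(a_t\mathbf 1\{u_t>a_t'y^*\}-\beta\big),\qquad\zeta_t=\mathrm{diag}(\lambda)^{-1/2}\xi_t .$$
Section 3 applies to this $\zeta_t$. The uniform multisecretary problem has $m=1$ and $\lambda_1=\beta(1-\beta)$.

Write $f\simeq g$ if for every $\varepsilon>0$ there is a constant $C$, depending only on $\mu$, $\beta$, and $\varepsilon$, such that
$$f\le(1+\varepsilon)g+C\quad\text{and}\quad g\le(1+\varepsilon)f+C .$$
Thus $f$ is bounded exactly when $g$ is, and $f/g\to1$ whenever $g\to\infty$.

The first theorem evaluates every information structure. Let $D_t=\sum_{s\le t}a_s\mathbf 1\{u_s>a_s'y^*\}$ be the remaining demand at price $y^*$.

**Theorem 1.** *The optimal regret is a weighted sum of the conditional variances of remaining demand: uniformly in $n$ and $\mathcal G$,*
$$R_n(\mathcal G)\simeq\sum_{t=1}^n\frac{\mathrm E\,\mathrm{tr}\big(H^{-1}\mathrm{Cov}(D_t\mid\mathcal G_t)\big)}{2t^2}=\frac12\sum_{i=1}^m\lambda_iQ_i .$$

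Now let $R_n(k)$ be the infimum of $R_n(\mathcal G)$ over all structures with $I(\mathcal G)\le k$, and define
$$\Phi(\rho)=\min\Big\{\frac12\sum_i\lambda_i\Big(\frac{1-\rho_i}{1+\rho_i}\Big)^2:\ 0\le\rho_i\le1,\ \sum_i\rho_i\le\rho\Big\}.$$

**Theorem 2.** *The tradeoff between foresight and regret is $\Phi$: uniformly in $n$ and $k\ge0$,*
$$R_n(k)\simeq\Phi\Big(\frac{2k}{\log n}\Big)\log n .$$
*The same holds if the infimum is restricted to deterministic forecasts with at most $e^k$ values.*

A forecast with $N$ values lets you run $N$ online policies and keep the best one afterward. So Theorem 2 also gives the regret of the best collection of $N$ policies.

Since $(1-\rho)^+/2\le\varphi(\rho)\le(1-\rho)^+$, the function $\Phi(\rho)$ lies within constant factors of $((m-\rho)^+)^2$. This gives the following.

**Corollary 1.** *Uniformly in $n$ and $k$,*
$$1+R_n(k)=\Theta\bigg(1+\frac{\big((\tfrac m2\log n-k)^+\big)^2}{\log n}\bigg).$$
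*Hence $R_n(k_n)$ is bounded if and only if $k_n\ge\frac m2\log n-O(\sqrt{\log n})$.*

Total demand, the hindsight shadow prices, and the hindsight value do not depend on the order of arrivals. Neither do noisy or rounded versions of them. Let $R_n^{\rm blind}(k)$ be the least regret attainable with an order-blind forecast whose foresight is at most $k$. Define $\Psi$ like $\Phi$, but with $1-\rho_i$ in place of the squared ratio.

**Theorem 3.** *Order-blind forecasts face a piecewise linear tradeoff: uniformly in $n$ and $k$,*
$$R^{\rm blind}_n(k)\simeq\Psi\Big(\frac{2k}{\log n}\Big)\log n .$$

At the left end of these curves, a nat of order-blind information is worth $\lambda_1$ and a nat of the best information is worth $4\lambda_1$.

Finally, suppose that neither you nor the forecaster knows the customers' law $\nu$. You both know only that it lies in
$$\mathcal P_\delta=\{\nu:|d\nu/d\mu-1|\le\delta\}.$$
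Let $R_n^\delta(k)$ be the infimum, over forecasts with at most $e^k$ values and over policies, of the largest regret across $\nu\in\mathcal P_\delta$. The forecast is a function of the customer sequence. Neither it nor the policy may depend on $\nu$.

**Theorem 4.** *Learning doubles both axes of the tradeoff: for every $\rho\ge0$,*
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \bigg|\frac{R^\delta_n(\rho\log n)}{\log n}-2\Phi(\rho)\bigg|=0 .$$

**Example 1.** Suppose you receive an independent noisy signal about every customer in advance, and that each signal leaves the average conditional covariance $\Sigma_0\ne0$ in place of $\Sigma$. By Theorem 1, your regret is asymptotic to $\frac12\mathrm{tr}(H^{-1}\Sigma_0)\log n$. So order $n$ nats of this kind leave the regret logarithmic, although $\frac m2\log n$ well-chosen nats make it bounded.

### 4.2 Price Response Results

A forecast makes your prices depend on the very customers who will face them. I therefore need to control the response of consumption to prices uniformly over prices. I do so for every $\nu\in\mathcal P_\delta$ at once. The known-distribution case is $\nu=\mu$.

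From now on, $\varepsilon$ is a small constant with $\varepsilon\le1/30$ and $4\varepsilon\bar a\le\beta$. Constants $C_0$ depend only on $\mu$ and $\beta$. Constants $C$ may also depend on $\varepsilon$ and, in Sections 4.4 and 4.6, on $\delta$ and the chosen $\rho_i$. No constant depends on $n$, $\mathcal G$, or $\nu$. The proofs of Lemmas 3–5 are in the appendix.

Let $c_\nu$ be the consumption rate under $\nu$, and let $G_\nu(w)=P(c_\nu(y^*-P'w)-\beta)$.

**Lemma 3.** *There is an $r>0$ such that the following hold for all sufficiently small $\delta\le\varepsilon^2$ and all $\nu\in\mathcal P_\delta$.*

*(a) The prices $y^*-P'w$ with $|w|\le4r$ are positive, and any two of them satisfy*
$$\mathrm E_\nu\big(|a_1|\,|\mathbf 1\{u_1>a_1'y\}-\mathbf 1\{u_1>a_1'\tilde y\}|\big)\le C_0|y-\tilde y| .$$

*(b) The map $w\mapsto G_\nu(w)-w$ is $\varepsilon/2$-Lipschitz on $|w|\le4r$, and $G_\nu$ has a root $w_\nu$ with $|w_\nu|\le C_0\delta\le r/4$.*

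Let $y_\nu=y^*-P'w_\nu$, so that $c_\nu(y_\nu)=\beta$ and $y_\mu=y^*$. I call $w$ the *offset* of the price $y_\nu-P'w$. Define
$$\Delta_t=u_t-a_t'y_\nu,\qquad x^*_t=\mathbf 1\{\Delta_t>0\},\qquad \xi^\nu_t=P(a_tx_t^*-\beta),\qquad S_t=\sum_{s\le t}\xi_s^\nu,$$
$$g_t(w)=Pa_t\big(\mathbf 1\{\Delta_t+w'Pa_t>0\}-x_t^*\big),$$
$$q_t(w)=(\Delta_t+w'Pa_t)^+-\Delta_t^+-w'Pa_tx^*_t=\int_0^1w'g_t(sw)\,ds .$$
The vector $g_t(w)$ is the extra consumption caused by the offset $w$. Since $(\Delta_t+w'Pa_t)^+\ge x_t(\Delta_t+w'Pa_t)$, every decision satisfies
$$\Delta_t^+-x_t\Delta_t\ \ge\ w'Pa_t(x_t-x_t^*)-q_t(w),\tag{4}$$
with equality when $x_t=\mathbf 1\{\Delta_t+w'Pa_t>0\}$.

For a fixed block of $N$ customers, let $\bar g$ be the average of their $g_t$. Call the block *regular* if
$$|\bar g(w)-w|\le\varepsilon|w|+N^{-2/3}\quad\text{for all }|w|\le r .$$

**Lemma 4.** *A block is irregular with probability at most $CN^{-4}$, even conditionally on any one customer.*

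**Corollary 2.** *Let $w$ be a random offset with $|w|\le r$, which may depend on the block in any way. Then the block sums $\sum_tq_t(w)$ and $\sum_t(w'g_t(w)-q_t(w))$ both have expectation within*
$$2\varepsilon N\,\mathrm E|w|^2+CN^{-1/3}$$
*of $N\,\mathrm E|w|^2/2$.*

*Proof.* On a regular block, the integral formula for $q_t$ puts both sums within $\frac32\varepsilon N|w|^2+2N^{1/3}|w|$ of $N|w|^2/2$. Moreover, $2N^{1/3}|w|\le\varepsilon N|w|^2/2+CN^{-1/3}$. On any block, both sums lie in $[0,CN]$. Now apply Lemma 4. ∎

Let $B_t$ be the inventory when $t$ customers remain, and let $X_t=P(B_t-t\beta)$ be the surplus. The two main propositions below allow $B_n\neq n\beta$. Define the *loss*
$$\mathcal L=y_\nu'B_0+\sum_t(\Delta_t^+-x_t\Delta_t)=y_\nu'B_n+\sum_t\Delta^+_t-\sum_tu_tx_t .\tag{5}$$
The loss is nonnegative. Your regret is your expected loss minus that of the hindsight solution. By the equality case of (4), the second sum in Corollary 2 is the loss from posting the offset $w$ to a block.

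### 4.3 Upper Bound with Known Distribution

Divide the horizon into blocks. Let $K\ge1/\varepsilon$ be a large constant and let $t_0=n$. While $t_j\ge K$, let $N_j=\lceil\varepsilon t_j\rceil$ and $t_{j+1}=t_j-N_j$. Let $J$ be the first index with $t_J<K$, and set $N_J=t_J$ and $t_{J+1}=0$. Block $j$ consists of the periods $t_j,\dots,t_{j+1}+1$.

For $j<J$, we have $N_j\le2\varepsilon t_j$ and $h_j:=N_j/t_{j+1}\le3\varepsilon$. Because the blocks shrink geometrically, any fixed negative power of $t_j$ or $N_j$ has a bounded sum.

> **Algorithm 1.** The input is an estimate $F_t$ of $S_t$ for each $t$.
>
> 1. At the start of each block $j<J$, set $w_j=(X_{t_j}-F_{t_j})/t_j$.
> 2. During that block, accept customer $t$ if $u_t>a_t'(y_\nu-P'w_j)$ and $a_t\le B_t$.
> 3. Reject everyone in block $J$.

**Proposition 4.** *Suppose that $X_n$ is deterministic with $|X_n|\le n^{3/4}$. Let the $F_t$ be any random vectors with $|F_t|\le2t^{3/4}$. Then Algorithm 1 satisfies*
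$$\mathrm E\mathcal L\le(1+C_0\varepsilon)\sum_{j<J}\frac{N_j\,\mathrm E|S_{t_j}-F_{t_j}|^2}{2t_j^2}+C\Big(1+\frac{|X_n|^2}n\Big).$$

*Proof.* Call block $j<J$ *bad* if it is irregular or if $|S_{t_j}|>t_j^{3/4}$. By Lemma 4 and Hoeffding's inequality, this has probability at most $Ct_j^{-4}$, even given any one customer. Let $\sigma$ be the index of the first bad block, or $J$ if there is none. Define
$$v_j=\frac{X_{t_j}-S_{t_j}}{t_j},\qquad e_j=\frac{S_{t_j}-F_{t_j}}{t_j},\qquad p_j=\bar g_j(w_j),$$
where $\bar g_j$ is the average over block $j$. Then $w_j=v_j+e_j$. If the inventory check never binds in block $j$, then
$$v_{j+1}=v_j-h_j(p_j-v_j).\tag{6}$$

*First, the policy stays in control before $\sigma$.* I claim that $|v_j|\le25t_j^{-1/4}$ for all $j<\sigma$. This holds for $j=0$. Suppose it holds for some $j<\sigma$. Then $|w_j|\le28t_j^{-1/4}$ and $|X_{t_j}|\le26t_j^{3/4}$. For large $K$, it follows that $|w_j|\le r$ and $B_{t_j}\ge t_j\beta/2\ge N_j\bar a$. So the inventory check does not bind. For large $K$, regularity also gives
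$$|p_j-v_j|\le|e_j|+\varepsilon|w_j|+N_j^{-2/3}\le5t_j^{-1/4}.$$
Hence $|v_{j+1}|\le25(1+h_j/5)t_j^{-1/4}\le25(1+h_j)^{1/4}t_j^{-1/4}=25t_{j+1}^{-1/4}$, which proves the claim.

*Second, the loss from $\sigma$ onward is bounded.* This loss, including the leftover term, is at most $y_\nu'B_{t_\sigma}+\sum_{t\le t_\sigma}|\Delta_t|$. The first step gives $|B_{t_\sigma}|\le Ct_\sigma$, since inventory never increases. So the expected loss is at most
$$C+\sum_{j<J}\sum_{t\le t_j}\mathrm E\big((C+|\Delta_t|)\Pr(\text{block }j\text{ is bad}\mid z_t)\big)\le C .$$

*Third, the estimation errors bound the loss before $\sigma$.* Expanding (6) gives
$$N_j|p_j|^2+t_{j+1}|v_{j+1}|^2=t_j|v_j|^2+(1+h_j)N_j|p_j-v_j|^2 .$$
Write $\|p\|^2=\mathrm E\sum_{j<\sigma}N_j|p_j|^2$, and likewise for other sequences. Summing the identity gives
$$\|p\|^2\le\mathrm E|X_n-S_n|^2/n+(1+3\varepsilon)\|p-v\|^2 .$$
Regularity gives $\|p-w\|\le\varepsilon\|w\|+C$, and $p-v=e+(p-w)$. The triangle inequality now yields
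$$\|w\|\le(1+C_0\varepsilon)\|e\|+C\big(1+|X_n|/\sqrt n\big).$$
The blocks before $\sigma$ are regular. By the proof of Corollary 2, their expected loss is at most $(1/2+2\varepsilon)\|w\|^2+C$. ∎

The size restriction on $F_t$ costs little. Suppose $\|F_t\|_4\le C\sqrt t$, and *truncate* $F_t$ by setting it to zero when $|F_t|>t^{3/4}$. The mean squared change is
$$\mathrm E\big(|F_t|^2\mathbf 1\{|F_t|>t^{3/4}\}\big)\le\mathrm E|F_t|^4/t^{3/2}\le C\sqrt t ,\tag{7}$$
and $\sum_jN_jt_j^{-3/2}\le C$.

Running Algorithm 1 with $S_t$ itself, truncated, gives a feasible hindsight solution with expected loss at most $C$. So when $B_n=n\beta$, every policy satisfies
$$\mathrm E\mathcal L-C\le\text{regret}\le\mathrm E\mathcal L .\tag{8}$$

Next, let $M_t=\mathrm E|S_t-\mathrm E(S_t\mid\mathcal G_t)|^2=\mathrm E|S_n-\mathrm E(S_n\mid\mathcal G_t)|^2$. This is nondecreasing in $t$ and at most $C_0t$. Define
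$$U=\sum_{t=1}^n\frac{M_t}{2t^2},\qquad\tilde U=\sum_{j<J}\frac{N_jM_{t_j}}{2t_j^2}.$$
Compare the $j$th term of $\tilde U$ with the terms of $U$ in blocks $j$ and $j-1$, using $N_j\le N_{j-1}$. This shows that
$$U\le(1+C_0\varepsilon)\tilde U+C\quad\text{and}\quad\tilde U\le(1+C_0\varepsilon)U+C .\tag{9}$$

When $\nu=\mu$, the sum $U$ is the right side of Theorem 1, because $P'P=H^{-1}$. Run Algorithm 1 with $\mathrm E(S_t\mid\mathcal G_t)$, truncated. Proposition 4 and (7)–(9) then give $R_n(\mathcal G)\le(1+C_0\varepsilon)U+C$, which is the upper half of Theorem 1.

### 4.4 Upper Bound with Unknown Distribution

I now prove the upper half of Theorem 4. The forecaster spends half of her message on the end of the horizon, as before. She spends the other half on telling you how unrepresentative your first customers are.

Choose $\rho_i\in[0,1)$ with $\sum_i\rho_i<\rho$, or all zero if $\rho=0$, such that
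$$\hat\Phi:=\frac12\sum_i\lambda_i\varphi(\rho_i)^2\le\Phi(\rho)+\varepsilon .$$
Coordinates with $\rho_i=0$ receive no forecast, and their estimates below are zero.

Let $s_0=1$ and $s_{j+1}=s_j+\lceil\varepsilon s_j\rceil$. Let $n_1$ be the largest $s_j$ with $s_j\le n/2$ and $s_j\bar a\le n\beta$, and let $n_2=n-n_1$. For large $n$, we have $n_1\ge n/C_0$.

Call the first $n_1$ customers *early*, and number them $1,\dots,n_1$ in order of arrival. Inventory cannot run out while you serve them. Early block $j$ consists of customers $s_j+1,\dots,s_{j+1}$, and the early blocks satisfy
$$\sum_j(s_{j+1}-s_j)/s_j\le(1+C_0\varepsilon)L+C .\tag{10}$$
The *late* customers keep their countdown numbers $n_2,\dots,1$.

Let $\xi^\circ=\xi-\mathrm E_\nu\xi$. A bar with subscript $s$ denotes the average over the first $s$ customers. The definition of $\mathcal P_\delta$ and Lemma 3 give
$$\mathrm{Var}_\nu(\xi_i)\le(1+\delta)\lambda_i\quad\text{and}\quad\mathrm E_\nu|\xi^\nu-\xi^\circ|^2\le C_0\delta\le C_0\varepsilon^2 .\tag{11}$$

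Let $\mathcal Y=\{y^*-P'w:|w|\le r/2\}$. Let $\hat y_s$ minimize
$$\Big|P\Big(\frac1s\sum_{l\le s}a_l\mathbf 1\{u_l>a_l'y\}-\beta\Big)\Big|$$
over $y\in\mathcal Y$, and let $\hat w_s$ be its offset.

**Lemma 5.** *The error in the learned price mirrors the sampling error:*
$$\|\hat w_s\|_4\le C/\sqrt s\quad\text{and}\quad\|\hat w_s+\bar\xi^\circ_s\|_2\le C_0\varepsilon/\sqrt s+Cs^{-2/3}.$$

**The early phase.** By Lemma 5, you need an estimate of $\bar\xi^\circ_s$. Fix a coordinate with $\rho_i>0$, suppress its index on the vectors, and write $\varphi=\varphi(\rho_i)$. Define
$$\omega_l=l^{-(1+\rho_i)/2},\qquad\Gamma_s=\sum_{l\le s}\omega_l,\qquad O_s=\sum_{l\le s}\omega_l(\xi_l-\bar\xi_s).$$
The forecast $\hat O$ is the multiple of $n^{-\rho_i/2}$ in $[-L,L]$ nearest to $O_{n_1}$.

The statistic $O_s$ does not change when $\xi$ is replaced with $\xi^\circ$. Therefore
$$\hat O-O_s=\Gamma_s\bar\xi^\circ_s+\sum_{s<l\le n_1}\omega_l\xi^\circ_l+e,\qquad\text{where } e=\hat O-O_{n_1}-\Gamma_{n_1}\bar\xi^\circ_{n_1}.$$
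Since $\sum_l\omega_l^2\le C$, Hoeffding's inequality gives $\Pr(|O_{n_1}|>L)\le2\exp(-L^2/C)$. Since $\Gamma_s\sim2s^{(1-\rho_i)/2}/(1-\rho_i)$, it follows that $\|e\|_4\le Cn^{-\rho_i/2}$.

Estimate $\bar\xi_s^\circ$ by $E_s=(1-\varphi^2)(\hat O-O_s)/\Gamma_s$. The estimation error is
$$\bar\xi^\circ_s-E_s=\varphi^2\bar\xi_s^\circ-\frac{1-\varphi^2}{\Gamma_s}\sum_{s<l\le n_1}\omega_l\xi_l^\circ-\frac{1-\varphi^2}{\Gamma_s}e .$$
The last term has fourth-moment norm at most $C(s/n)^{\rho_i/2}/\sqrt s$. The first two terms are independent. Since $\sum_{l>s}\omega_l^2\le s^{-\rho_i}/\rho_i$, their total variance is at most
$$\frac{(1+\delta)\lambda_i}s\Big(\varphi^4+\frac{(1-\varphi^2)^2(1-\rho_i)^2}{4\rho_i}+o(1)\Big)=\frac{(1+\delta)\lambda_i}{s}\big(\varphi^2+o(1)\big)$$
as $s\to\infty$. The equality uses $1-\varphi^2=4\rho_i/(1+\rho_i)^2$.

Reject the first customer. In early block $j$, post the price $\hat y_{s_j}-P'E_{s_j}$, projected onto $\mathcal Y$ in the $w$-coordinates. Since $y_\nu\in\mathcal Y$, the resulting offset $w_j$ satisfies $|w_j|\le\min(r,|\hat w_{s_j}+E_{s_j}|)$. By Lemma 5, $\|w_j\|_4\le C/\sqrt{s_j}$, and for some fixed $b>0$,
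$$\sqrt{s_j}\,\|w_j\|_2\le\sqrt{2\hat\Phi}+C_0\varepsilon+o(1)+C(s_j/n)^b .$$
Corollary 2 and (10) now bound the expected early loss by $(\hat\Phi+C_0\varepsilon)L+o(L)$.

By Lemma 4, the surplus handed to the late phase satisfies
$$\|X_{n_2}\|_4\le C\sqrt n+\sum_j(s_{j+1}-s_j)\big(2\|w_j\|_4+Cs_j^{-2/3}\big)\le C\sqrt n .$$

**The late phase.** Use the forecast of Section 3.2 with horizon $n_2$, applied to the observable sequence $\xi_t-\bar\xi_{n_1}$ in place of $\zeta_t$. Let $\tilde F_t$ be the estimate (1), truncated. Run Algorithm 1 with these estimates and with $\hat y_{n_1}$ in place of $y_\nu$. This is the same as running it with $y_\nu$ and
$$F_t=\tilde F_t-t\hat w_{n_1}.$$

Centering at $\bar\xi_{n_1}$ rather than $\mathrm E_\nu\xi$ adds to the weighted sum a sub-Gaussian term of scale $Cn^{\rho_i/2}$. So the error from rounding and clipping still has a bounded fourth moment. The centering also changes the estimate (1) by at most $2t|\bar\xi^\circ_{n_1}|$. Combining these facts with (2), (7), (11), and Lemma 5 gives, for some fixed $b>0$,
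$$\|S_t-F_t\|_2/\sqrt t\le\sqrt{2\hat\Phi}+C_0\varepsilon+Ct^{-b}+C\sqrt{t/n}.$$

With probability at least $1-C/n$, we have $|X_{n_2}|\le n_2^{3/4}$ and $|\hat w_{n_1}|\le n^{-1/4}$. This event depends only on the early customers. On it, apply Proposition 4 conditionally on those customers. Off it, the conditional expected late loss is at most $Cn$. The late blocks satisfy $\sum_jN_j/t_j\le L+C$, so the expected late loss is at most $(\hat\Phi+C_0\varepsilon)L+o(L)$.

The two forecasts together take at most $n^{\sum_i\rho_i}L^{C}\le n^\rho$ values for large $n$, and a single value if $\rho=0$. By (8), the regret is at most $(2\Phi(\rho)+C_0\varepsilon)L+o(L)$, uniformly over $\nu\in\mathcal P_\delta$. ∎

### 4.5 Lower Bound with Known Distribution

I bound the loss of every policy with one set of multipliers in (4). The multipliers accumulate the revisions to your forecast of total demand. This approach needs no information about where the optimal policy steers the inventory.

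**Proposition 5.** *For every $\nu\in\mathcal P_\delta$, every information structure, every bounded $\mathcal G_n$-measurable initial inventory, and every feasible policy,*
$$\mathrm E\mathcal L\ge(1-C_0\varepsilon)U-C .$$

*Proof.* For $j<J$, let $d_j=\mathrm E(S_n\mid\mathcal G_{t_{j+1}})-\mathrm E(S_n\mid\mathcal G_{t_j})$ be the revision made during block $j$. It satisfies $\mathrm E|d_j|^2=M_{t_j}-M_{t_{j+1}}$. It also satisfies $\|d_j\|_4\le2\|S_{t_j}\|_4\le C\sqrt{t_j}$.

Let $\tilde d_j$ be $d_j\mathbf 1\{|d_j|\le t_j^{3/4}\}$ minus its conditional mean given $\mathcal G_{t_j}$, and let $\tilde d_J=0$. As in (7),
$$\mathrm E|\tilde d_j|^2\le\mathrm E|d_j|^2\quad\text{and}\quad\mathrm E\,\tilde d_j'd_j\ge\mathrm E|d_j|^2-C\sqrt{t_j}.$$
Define
$$w_j=-\sum_{l\le j}\tilde d_l/t_l,\qquad A=\sum_{j<J}\mathrm E|d_j|^2/t_j .$$
The sequence $w_j$ is a mean-zero martingale. For large $K$, it satisfies $|w_j|\le2\sum_{l<J}t_l^{-1/4}\le r$.

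Let $Y_j$ be the sum of $Pa_t(x_t-x_t^*)$ over block $j$. This vector is $\mathcal G_{t_{j+1}}$-measurable, so $\mathrm Ew_j'Y_j=\mathrm Ew_J'Y_j$. Also, $\sum_jY_j=X_n-S_n-PB_0$ and $\mathrm Ew_J'X_n=0$. Hence
$$\mathrm E\Big(y_\nu'B_0+\sum_jw_j'Y_j\Big)=\mathrm E\big((y_\nu-P'w_J)'B_0\big)+\sum_{j<J}\frac{\mathrm E\,\tilde d_j'd_j}{t_j}\ge A-C ,$$
because $y_\nu-P'w_J\ge0$ and $B_0\ge0$.

The martingale increments are orthogonal and $\sum_{j\ge l}N_j=t_l$, so
$$\sum_jN_j\,\mathrm E|w_j|^2=\sum_l\mathrm E|\tilde d_l|^2/t_l\le A .$$
Now apply (4) with $w=w_j$ in block $j$, and use Corollary 2. We obtain
$$\mathrm E\mathcal L\ge A-(1/2+2\varepsilon)A-C=(1/2-2\varepsilon)A-C .$$
Finally, summation by parts gives
$$A\ge\sum_{0<j<J}M_{t_j}\Big(\frac1{t_j}-\frac1{t_{j-1}}\Big)-C\ge2(1-2\varepsilon)\tilde U-C ,$$
and (9) completes the proof. ∎

Proposition 5 and (8) give the lower half of Theorem 1.

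*Proof of Theorem 2.* Since $\varphi$ is Lipschitz, so is $\sqrt\Phi$. Proposition 2 and the triangle inequality give
$$\sqrt U\ge\sqrt{L\,\Phi(2k/L)}-C$$
whenever $I(\mathcal G)\le k$.

For the reverse inequality, let $k'=k-m\log(3L^2)$. If $k'\ge0$, use Proposition 1 with the $\rho_i$ that attain $\Phi(2k'/L)$. Otherwise send no forecast. Either way the forecast has at most $e^k$ values, and the argument of $\Phi$ falls short of $2k/L$ by at most $C(\log L)/L$. Hence $\sqrt U\le\sqrt{L\,\Phi(2k/L)}+C$.

Two quantities whose square roots differ by at most $C$ are related by $\simeq$. Theorem 1 therefore gives the result. ∎

Theorem 3 follows in the same way from Proposition 3, with $k'=k-3m$, because $\Psi$ is Lipschitz.

### 4.6 Lower Bound with Unknown Distribution

I now prove the lower half of Theorem 4. We may suppose that $\rho\le m$. Let $k=\rho L$, and keep the two phases of Section 4.4.

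Let $d\nu_\theta=(1+\theta'\zeta)\,d\mu$. Draw the coordinates of $\theta$ independently from a squared-cosine density on an interval about zero, short enough that $|\theta'\zeta|\le\delta$. Then $\nu_\theta\in\mathcal P_\delta$. Under $\nu_\theta$, the vector $\zeta$ has mean $\theta$, and its covariance lies between $(1-2\delta)I$ and $(1+\delta)I$. I write $y_\theta$, $w_\theta$, and $G_\theta$ for the objects that belong to $\nu_\theta$.

By (8), it suffices to bound the expected loss under this prior, and for this we may take the policy to be deterministic. Let $Z$ be the forecast, and define
$$k_1=I(Z;\text{early customers}),\qquad k_2=I(Z;\text{late customers}\mid\theta,\text{early customers}).$$
By the chain rule, $k_1+k_2$ is at most the entropy of $Z$, and hence at most $k$. I will show that phase $p\in\{1,2\}$ has expected loss at least
$$\big(\Phi(2k_p/L)-C_0\varepsilon\big)L-o(L).\tag{12}$$
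The function $\Phi$ is convex and nonincreasing, because $\varphi^2$ is. So the two bounds sum to at least $(2\Phi(\rho)-C_0\varepsilon)L-o(L)$, which is what we need.

**The late phase.** Fix $\theta$. By Lemma 3, the eigenvalues of the covariance of $\xi^{\nu_\theta}$ lie within $C_0\delta$ of the $\lambda_i$. Rotate and standardize this vector, and apply Propositions 2 and 5 to the late customers. Their foresight is $I(Z;\text{late customers}\mid\text{early customers})$ under $\nu_\theta$, which averages to $k_2$. Jensen's inequality now gives (12).

**The early phase.** In the rest of this section, $\mathcal H_s$ is the $\sigma$-field generated by $Z$ and the first $s$ customers. Let $v_i(s)=\mathrm E\,\mathrm{Var}(\theta_i\mid\mathcal H_s)$. The argument has three steps.

*First, I reduce the loss to an estimation error.* The decisions in early block $j$ are $\mathcal H_{s_{j+1}}$-measurable. They enter the loss only through the terms $-x_t(u_t-a_t'y_\theta)$, which are linear in $y_\theta$. So no such decisions beat posting the price $\mathrm E(y_\theta\mid\mathcal H_{s_{j+1}})$. By Corollary 2, applied for each $\theta$, the block's expected loss is at least
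$$(1/2-2\varepsilon)(s_{j+1}-s_j)\,\mathrm E\big|w_\theta-\mathrm E(w_\theta\mid\mathcal H_{s_{j+1}})\big|^2-Cs_j^{-1/3}.$$

To pass from $w_\theta$ to $\theta$, write $G_\theta(w)=G_\mu(w)+\Lambda(w)\theta$, where
$$\Lambda(w)=\mathrm E_\mu\big(Pa_1\mathbf 1\{u_1>a_1'(y^*-P'w)\}\,\zeta_1'\big).$$
This matrix lies within $C_0|w|$ of $\Lambda(0)=\mathrm{diag}(\lambda)^{1/2}$. For any two parameters, $G_\theta(w_{\tilde\theta})-G_\theta(w_\theta)=\Lambda(w_{\tilde\theta})(\theta-\tilde\theta)$. Lemma 3(b) therefore gives
$$|w_\theta-w_{\tilde\theta}|^2\ge(1-C_0\varepsilon)\sum_i\lambda_i(\theta_i-\tilde\theta_i)^2 .$$
Apply this to two independent draws from the posterior, which gives the same inequality between conditional variances.

Now sum over the blocks. The functions $v_i$ are nonincreasing, and the lengths of consecutive blocks differ by a factor of at most $1+2\varepsilon$ after finitely many blocks. So the expected early loss is at least
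$$(1-C_0\varepsilon)\,\frac12\sum_i\lambda_i\sum_{s<n_1}v_i(s)-C .\tag{13}$$

*Second, I bound the one-step predictions.* Let $\hat\theta_s$ be the posterior mean of $\theta$ given the first $s$ customers alone. Define
$$\alpha_s=\mathrm E(\zeta_{s+1}\mid\mathcal H_s)-\hat\theta_s,\qquad e_s=\hat\theta_s-\bar\zeta_s .$$
Since $\nu_\theta$ is affine in $\theta$, the law of customer $s+1$ given the first $s$ is $\nu_{\hat\theta_s}$. By the chain rule, Lemma 1 applies to $\alpha_s$, with $\pi_s=\nu_{\hat\theta_s}$, with $\eta=\delta$, and with $k_1$ in place of $k$.

To bound $e_s$, I use the van Trees inequality (Gill and Levit 1995). Suppose a scalar parameter has a smooth prior density that vanishes at the ends of its support and has Fisher information $\mathcal J_0$. Suppose also that each observation has a smooth likelihood with Fisher information at most $\mathcal J$. The inequality states that every estimator based on $s$ observations has mean squared error at least $1/(s\mathcal J+\mathcal J_0)$.

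Apply it to $\theta_i$, given the other coordinates, with $\mathcal J=1/(1-\delta)$. We get
$$\mathrm Ee_{s,i}^2=\mathrm E(\theta_i-\bar\zeta_{s,i})^2-\mathrm E(\theta_i-\hat\theta_{s,i})^2\le\frac{1+\delta}s-\frac{1-\delta}{s+C}.$$
Hence $\sum_s\mathrm Ee^2_{s,i}\le2\delta L+C$.

*Third, I repeat the argument of Section 3.3.* Fix a coordinate and drop its index. Use the inner product $\sum_{\tau\le s<n_1}\mathrm Ef_sg_s$, with $\tau=\lceil L^9\rceil$. Let $\mathcal K$ consist of the sequences whose $s$th term is $\mathcal H_s$-measurable. Define
$$f_s=\bar\zeta_{n_1}-\bar\zeta_s=\sum_{s\le l<n_1}\frac{\zeta_{l+1}-\bar\zeta_l}{l+1},\qquad A_s=\sum_{s\le l<n_1}\frac{\alpha_l+e_l}{l+1},\qquad\hat f_s=f_s-A_s .$$
Since $n_1\mathrm E(\theta-\bar\zeta_{n_1})^2\le2$, we have
$$\Big(\sum_{s<n_1}v(s)\Big)^{1/2}\ge\mathrm{dist}(f,\mathcal K)-2 .$$

The terms $\zeta_{l+1}-\bar\zeta_l$ are uncorrelated, and their conditional means given $\mathcal H_l$ are $\alpha_l+e_l$. It follows that $\hat f\perp\mathcal K$ and
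$$0\le\|f\|^2-\|\hat f\|^2\le\sum_{l\ge\tau}\mathrm E(\alpha_l+e_l)^2/l\le CL/\tau\le C .$$
Furthermore, $\|f_s\|_4\le C/\sqrt s$, and $\|f\|^2$ lies within $2\delta L+o(L)$ of $L$.

Since $\alpha_s+e_s=(s+1)(A_s-A_{s+1})$, we have $2(\alpha_s+e_s)A_s\ge(s+1)(A_s^2-A_{s+1}^2)$. Summing by parts, with $A_{n_1}=0$, gives
$$2\langle\alpha+e,f\rangle=2\langle\alpha+e,A\rangle\ge\|A\|^2=\|f-\hat f\|^2 .$$
By Lemma 1(c), replacing $\alpha$ with $\alpha^\circ$ changes the left side by at most $C$. Lemma 2 then gives
$$\Big(\sum_{s<n_1}v_i(s)\Big)^{1/2}\ge\|f_i\|\,\varphi(\rho_i)-C,\qquad\text{where }\rho_i=\|\alpha_i^\circ+e_i\|^2/\|f_i\|^2 .$$
By Lemma 1(b) and the bound on $e$, we have $\sum_i\rho_i\le2k_1/L+C_0\sqrt\delta+o(1)$. Since $\sqrt\delta\le\varepsilon$ and $\Phi$ is Lipschitz, substituting into (13) gives (12).

Sections 4.4 and 4.6 hold for every small $\varepsilon$ and all sufficiently small $\delta$. This proves Theorem 4. ∎

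## 5 Conclusion

The regret is logarithmic because each doubling of the time remaining adds the same expected cost. A forecast can be judged by how it divides its information among these $\log n$ time scales.

A rounded demand total spends everything on the longest scales. It is nearly perfect at first, and it becomes useless once the rounding error exceeds the fluctuation in the remaining demand. The weighted total is equally informative at every scale. This is the better choice because information has diminishing returns at each scale, which is what the convex curve $\big(\frac{1-\rho}{1+\rho}\big)^2$ records. The curve is flat at $\rho=1$, which is why you can give up order $\sqrt{\log n}$ nats and keep the regret bounded. Learning adds a second set of $\log n$ scales at the start of the horizon, and the same curve governs them.

Two questions remain open. Theorem 4 is local in the distribution and accurate only to $o(\log n)$, so it does not locate the bounded-regret threshold as finely as Corollary 1 does. And all four theorems assume that consumption responds smoothly to prices. I do not know the tradeoff for the degenerate instances in which the regret is polynomial.

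## List of Symbols

| Symbol | Meaning |
|---|---|
| $n$, $m$, $L$ | number of customers, number of resources, $\log n$ |
| $\mathcal G_t$, $I(\mathcal G)$ | information before customer $t$, foresight |
| $Q_i$ | forecast risk of coordinate $i$ |
| $\varphi$ | $(1-\rho)^+/(1+\rho)$ |
| $\Phi$, $\Psi$ | optimal and order-blind tradeoffs |
| $y^*$, $y_\nu$ | market-clearing prices under $\mu$ and $\nu$ |
| $H$, $\Sigma$, $\lambda_i$ | price sensitivity, demand covariance, eigenvalues of $H^{-1}\Sigma$ |
| $P$ | matrix with $PHP'=I$ and $P\Sigma P'=\mathrm{diag}(\lambda)$ |
| $\xi_t$, $\zeta_t$ | demand noise at $y^*$, and its standardized version |
| $S_t$, $X_t$ | remaining demand noise at $y_\nu$, inventory surplus |
| $w$, $g_t(w)$ | price offset, and the extra consumption it causes |
| $\mathcal L$ | loss, line (5) |

## References

Agrawal, S., Z. Wang, Y. Ye. 2014. A dynamic near-optimal algorithm for online linear programming. *Operations Research* 62(4).

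Amendinger, J., P. Imkeller, M. Schweizer. 1998. Additional logarithmic utility of an insider. *Stochastic Processes and their Applications* 75.

An, L., A. A. Li, B. Moseley, G. Visotsky. 2024. Best of many in both worlds: Online resource allocation with predictions under unknown arrival model. arXiv:2402.13530.

Ao, R., J. Jiang, D. Simchi-Levi. 2026. The value of information in resource-constrained pricing. arXiv:2603.24974.

Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3).

Barron, A. R., T. M. Cover. 1988. A bound on the financial value of information. *IEEE Transactions on Information Theory* 34(5).

Besbes, O., Y. Kanoria, A. Kumar. 2022. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

Bray, R. L. 2025. Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*. First posted on arXiv in 2019.

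Chen, Y., W. Wang. 2025. Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.

Chowdhury, P. 2026. The advice complexity of online AdWords with hard budgets. arXiv:2611.35945.

Emek, Y., P. Fraigniaud, A. Korman, A. Rosén. 2011. Online computation with advice. *Theoretical Computer Science* 412.

Gill, R. D., B. Y. Levit. 1995. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hardy, G. H., J. E. Littlewood, G. Pólya. 1952. *Inequalities*, 2nd ed. Cambridge University Press.

Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37(2).

Jeulin, T., M. Yor. 1979. Inégalité de Hardy, semimartingales, et faux-amis. *Séminaire de Probabilités XIII*.

Jiang, J., W. Ma, J. Zhang. 2022. Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996.

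Lévy, P. 1956. A special problem of Brownian motion, and a general theory of Gaussian random functions. *Proceedings of the Third Berkeley Symposium*.

Li, X., Y. Ye. 2022. Online linear programming: Dual convergence, new algorithms, and regret bounds. *Operations Research* 70(5).

Lueker, G. S. 1998. Average-case analysis of off-line and on-line knapsack problems. *Journal of Algorithms* 29(2).

Lyu, L., W. C. Cheung. 2023. Online resource allocation: Bandits feedback and advice on time-varying demands. arXiv:2302.04182.

Martins, N. C., M. A. Dahleh, J. C. Doyle. 2007. Fundamental limitations of disturbance attenuation in the presence of side information. *IEEE Transactions on Automatic Control* 52(1).

Pikovsky, I., I. Karatzas. 1996. Anticipative portfolio optimization. *Advances in Applied Probability* 28.

Rockafellar, R. T., R. J.-B. Wets. 1976. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study* 6.

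Weissman, T., N. Merhav. 2003. On competitive prediction and its relation to rate-distortion theory. *IEEE Transactions on Information Theory* 49(12).

Zhang, J. 2026. Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

## Appendix of Proofs

**Lemma 1 Proof.** Center $\zeta$ at its mean under $\pi_t$. The variational formula for relative entropy, with the test function $\alpha_t'\zeta$, gives
$$\mathrm{KL}(\pi'_t\|\pi_t)\ge|\alpha_t|^2-\log\mathrm E_{\pi_t}\exp(\alpha_t'\zeta).$$
Since $\zeta$ and $\alpha_t$ are bounded, the last expectation is at most $1+(1+\eta)|\alpha_t|^2/2+C|\alpha_t|^3$. This proves (3).

Pinsker's inequality gives $|\alpha_t|^2\le C\,\mathrm{KL}(\pi_t'\|\pi_t)$, which proves (a). By (3),
$$(1-\eta)|\alpha_t^\circ|^2/2\le\mathrm{KL}(\pi'_t\|\pi_t)+C|\alpha_t|^2/L .$$
Summing this and using (a) proves (b).

For (c), let $p_t=\Pr(|\alpha_t|>1/L)$. By (a), $\sum_tp_t\le CL^3$. Two applications of Hölder's inequality bound the sum in (c) by
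$$C\sum_{t\ge L^9}p_t^{3/4}t^{-1/2}\le C\Big(\sum_tp_t\Big)^{3/4}\Big(\sum_{t\ge L^9}t^{-2}\Big)^{1/4}\le C .\qquad∎$$

**Lemma 3 Proof.** The map $c$ is Lipschitz on a fixed box of positive prices about $y^*$. Choose $r$ so that the prices in (a) lie in this box. Since $a_1\ge0$, the coordinatewise minimum and maximum of two prices satisfy
$$\mathrm E_\mu\big(a_1\,|\mathbf 1\{u_1>a_1'y\}-\mathbf 1\{u_1>a_1'\tilde y\}|\big)\le c(y\wedge\tilde y)-c(y\vee\tilde y).$$
Together with $d\nu/d\mu\le2$, this proves (a).

The Jacobian of $G_\mu$ is continuous and equals $PHP'=I$ at zero. So we can shrink $r$ until $G_\mu(w)-w$ is $\varepsilon/4$-Lipschitz on $|w|\le4r$. By (a), applied under $\mu$, the difference $G_\nu-G_\mu$ is $C_0\delta$-Lipschitz. This gives the Lipschitz claim in (b) for small $\delta$.

Finally, $|G_\nu(0)|\le C_0\delta$. So $w\mapsto w-G_\nu(w)$ is a contraction of the ball of radius $2C_0\delta$, and its fixed point is $w_\nu$. ∎

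**Lemma 4 Proof.** We may suppose that $N$ is large. Consider the prices in the grid $y_\nu+N^{-1}\mathbb Z^m$ whose offsets satisfy $|w|\le2r$. There are at most $CN^m$ of them.

At a grid price, $g_t(w)$ is bounded. By Lemma 3, it satisfies $\mathrm E|g_t(w)|^2\le C|w|$ and $|\mathrm Eg_t(w)-w|\le\varepsilon|w|/2$. Apply Bernstein's inequality to a deviation of size $\varepsilon|w|/2+N^{-3/4}$. It shows that
$$|\bar g(w)-w|\le\varepsilon|w|+N^{-3/4},$$
except with probability $2m\exp(-N^{1/4}/C)$.

Now consider a grid cell with lowest corner $y^-$ and highest corner $y^+$. The variable $|a_t|(\mathbf 1\{u_t>a_t'y^-\}-\mathbf 1\{u_t>a_t'y^+\})$ is nonnegative and bounded, and its mean is at most $C/N$. By Bernstein's inequality, its block average is at most $N^{-3/4}$, except with probability $\exp(-N^{1/4}/C)$. By monotonicity, a constant multiple of this average bounds the oscillation of $\bar g$ over the cell.

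A union bound now shows that, except with probability $CN^{-4}$,
$$|\bar g(w)-w|\le\varepsilon|w|+CN^{-3/4}\le\varepsilon|w|+N^{-2/3}/2\quad\text{for all }|w|\le r .$$

For the conditional claim, replace the given customer with an independent copy. The new block is independent of that customer, and it satisfies the last display with the same probability. The replacement changes $\bar g$ by at most $C/N\le N^{-2/3}/2$. ∎

**Lemma 5 Proof.** Treat the first $s$ customers as one block. In terms of offsets, $\hat w_s$ minimizes $|\bar\xi^\nu_s+\bar g(w)|$ over a set that contains the ball of radius $r/4$ and lies within the ball of radius $r$.

Except with probability $Cs^{-4}$, the block is regular and $|\bar\xi_s^\nu|\le r/4$. On this event, the candidate $w=-\bar\xi^\nu_s$ has objective value at most $\varepsilon|\bar\xi^\nu_s|+s^{-2/3}$. Regularity at $\hat w_s$ then gives
$$|\bar\xi^\nu_s+\hat w_s|\le\varepsilon|\hat w_s|+\varepsilon|\bar\xi^\nu_s|+2s^{-2/3},$$
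and hence
$$|\bar\xi_s^\nu+\hat w_s|\le3\varepsilon|\bar\xi^\nu_s|+3s^{-2/3}.$$
Off this event, the left side is bounded. Since $\|\bar\xi_s^\nu\|_4\le C_0/\sqrt s$, we obtain
$$\|\bar\xi^\nu_s+\hat w_s\|_4\le C_0\varepsilon/\sqrt s+Cs^{-2/3}.$$
Finally, (11) gives $\|\bar\xi^\nu_s-\bar\xi^\circ_s\|_2\le C_0\varepsilon/\sqrt s$. Both claims follow from the triangle inequality. ∎
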